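# LIMIT LAWS AND EXACT BANDWIDTH CONDITIONS FOR A DISCRETIZED KERNEL QUANTILE ESTIMATOR UNDER CENSORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The kernel quantile estimator $Q_n(p)$ for randomly right-censored data has a Riemann-sum version $Q_n^*(p)$. The two are known to be asymptotically equivalent for bandwidths somewhat larger than $n^{-1/4}$. Here their difference is determined up to $o_P(n^{-1/2})$ for every symmetric Lipschitz density kernel of compact support and all bandwidths with $h_n\to0$, $nh_n\to\infty$. The level $p$ is fixed, the distributions are locally smooth, and failures and censoring overlap below the quantile.

The difference is a quadrature error evaluated at a random phase, which censoring makes asymptotically uniform and independent of the sampling error. This gives a necessary and sufficient condition for $Q_n^*$ to have the normal limit of $Q_n$. The condition holds for all kernels in the class if and only if $\liminf nh_n^2>0$. For the Epanechnikov kernel it holds if and only if $n^{3/4}h_n\to\infty$, and non-normal limits occur at the boundary. Under a second moment condition, the exact asymptotic mean square error is also obtained.

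*Key words:* product-limit estimator, kernel quantile estimator, overshoot, quadrature error, mean equivalence.

## 1. INTRODUCTION AND PRELIMINARIES

Kernel smoothing of the sample quantile function goes back to Parzen (1979) and was analyzed by Falk (1984, 1985). Yang (1985) replaced the smoothing integral by a Riemann sum, and Sheather and Marron (1990) gave sufficient conditions for several such versions to be equivalent. For censored data, Padgett (1986) studied both the integral $Q_n$ and the sum $Q_n^*$, and Lio, Padgett, and Yu (1986) compared them in mean square. Lio and Padgett (1985) proved the asymptotic normality of $Q_n^*$, and its mean equivalence with $Q_n$, under conditions that force $nh_n^4\to\infty$. Later work on kernel quantile estimators includes the deficiency results of Xiang (1995) and the Berry–Esseen bound of Zhou, Sun, and Ren (2000).

It does not seem to have been asked where the equivalence of $Q_n$ and $Q_n^*$ actually ends, or what replaces it. Both questions are answered in this paper for a fixed quantile.

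Let $X_1^0,\dots,X_n^0$ be nonnegative lifetimes forming a random sample from $F_0$, with quantile function $Q^0$. Let $U_1,\dots,U_n$ be an independent sample of nonnegative censoring times from $H$, and put $G=1-H$. The data are $X_i=\min(X_i^0,U_i)$ and $\Delta_i=1\{X_i^0\le U_i\}$. The $X_i$ have distribution function $F=1-(1-F_0)G$ and empirical distribution function $F_n$. Their order statistics are $Z_i$, with accompanying indicators $\Lambda_i$. Set $S_0=0$, $S_n=1$, and

$$1-S_i=\prod_{j\le i}\Big(\frac{n-j}{n-j+1}\Big)^{\Lambda_j},\qquad 1\le i<n.$$

The product-limit estimator $\hat F_n$ places mass $s_i=S_i-S_{i-1}$ at $Z_i$. For $0<t\le1$ let

$$\nu(t)=\min\{i:S_i\ge t\},\qquad \hat Q_n(t)=Z_{\nu(t)},\qquad w(t)=s_{\nu(t)}.$$

With $h=h_n$, the two estimators are

$$Q_n(p)=\frac1h\int_0^1\hat Q_n(t)K\Big(\frac{t-p}h\Big)dt,\qquad Q_n^*(p)=\frac1h\sum_{i=1}^nZ_is_iK\Big(\frac{S_i-p}h\Big).$$

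Let $Q^0(p,h)$ denote the first expression with $Q^0$ in place of $\hat Q_n$.

Fix $0<p<1$ and write $\xi=Q^0(p)$ and $g=G(\xi)$. **The following conditions are assumed in all results.**

(h.1) $h_n\to0$ and $nh_n\to\infty$.

(K.1) $K$ is a probability density vanishing outside $[-1,1]$.

(K.2) $K$ is even.

(K.3) $K$ is Lipschitz on the real line.

(F.1) $F_0$ and $H$ are continuous, and are continuously differentiable near $\xi$, with $f_0(\xi)=F_0'(\xi)>0$ and $g>0$.

(F.2) $F_0$ and $H$ have continuous positive derivatives on some interval $[x_1,x_2]$ with $0<x_1<x_2<\xi$.

Up to scaling, these are the kernels of Lio and Padgett (1985). Condition (F.2) follows from (F.1) whenever $H'(\xi)>0$.

Two quantities govern the results. They are the relative overshoot of $\hat F_n$ over $p$, and the error of a shifted Riemann sum for $K$:

$$\theta_n=\frac{S_{\nu(p)}-p}{w(p)}\in[0,1),\qquad R(m,\theta)=\frac1m\sum_{j\in\mathbb Z}K\Big(\frac{j+\theta}m\Big)-1.$$

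With $m_n=ngh_n$, it will be shown that

$$D_n:=Q_n^*(p)-Q_n(p)=\xi R(m_n,\theta_n)+o_P(n^{-1/2}).\tag{1.1}$$

Without censoring, $\theta_n=\lceil np\rceil-np$ is not random, so the leading term is a bias. Under (F.2), however light the censoring, it becomes an independent noise.

Two known results are needed. Choose $\eta>0$ so that $F(\xi+\eta)<1$, and so that on $J=[\xi-\eta,\xi+\eta]\subset(0,\infty)$ both $F_0$ and $H$ are continuously differentiable with $f_0>0$. Choose $\delta>0$ with $[p-2\delta,p+2\delta]\subset F_0(J)$.

First, $\sqrt n(\hat Q_n-Q^0)$ converges weakly, in the supremum norm on $[p-\delta,p+\delta]$, to a continuous centered Gaussian process (Breslow and Crowley, 1974; Doss and Gill, 1992). Its variance at $p$ is

$$\sigma^2=\frac{(1-p)^2}{f_0(\xi)^2}\int_0^\xi\frac{dF_0}{(1-F_0)^2G}.$$

Second, Bitouzé, Laurent, and Massart (1999) proved that $P(\sqrt n\sup|G(\hat F_n-F_0)|>\lambda)\le2.5e^{-2\lambda^2+C\lambda}$. The convention at $Z_n$ affects $[0,\xi+\eta]$ only with exponentially small probability. Together with the Dvoretzky–Kiefer–Wolfowitz inequality, this gives

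$$P(\sqrt nM_n>\lambda)\le Ce^{-c\lambda^2},\qquad M_n=\sup_{x\le\xi+\eta}\big(|\hat F_n(x)-F_0(x)|+|F_n(x)-F(x)|\big).\tag{1.2}$$

Throughout, $n$ is large and $c,C$ are positive constants not depending on $n$. Events have *overwhelming probability* if their complements have probability $O(n^{-A})$ for every $A$. The fractional part of $x$ is $\{x\}$, its distance to the nearest integer is $\langle x\rangle$, and $\|\cdot\|_q$ is the norm of $L^q[0,1]$. The variable $N$ is standard normal and $W$ is uniform on $[0,1]$; they are independent of each other and of the data.

## 2. ASYMPTOTIC UNIFORMITY OF THE OVERSHOOT

The function $\sqrt nR(m_n,\cdot)$ changes with $n$ and may oscillate rapidly, so weak convergence of $\theta_n$ would not suffice. Although $\theta_n$ is discrete, it is uniform at every polynomial resolution.

**THEOREM 2.1.** *Let $A>0$, and let $I_n\subset[0,1)$ be intervals of length $|I_n|\ge n^{-A}$. Then for every real $x$,*

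$$|I_n|^{-1}P\big(\theta_n\in I_n,\ \sqrt n[\hat Q_n(p)-\xi]\le x\big)\to P(\sigma N\le x).$$

In particular, the probability that $\hat F_n$ takes the exact value $p$ is $O(n^{-A})$ for every $A$. Three lemmas are required.

**LEMMA 2.1.** *Let $r_n=n^{-1}\log^2n$. There are events $E_n$ of overwhelming probability on which $M_n\le n^{-1/2}\log n$ and, for all $t,t'\in[p-\delta,p+\delta]$,*

$$|\hat Q_n(t)-Q^0(t)|+|nw(t)-1/G(Q^0(t))|\le CM_n,\tag{2.1}$$

$$|\hat Q_n(t)-\hat Q_n(t')|+n|w(t)-w(t')|\le C(|t-t'|+r_n).\tag{2.2}$$

PROOF. By (1.2), the bound on $M_n$ has overwhelming probability. When it holds, $x=\hat Q_n(t)$ lies in $J$, and $|F_0(x)-t|\le M_n$ because $\hat F_n(x-)\le t\le\hat F_n(x)$. Also,

$$nw(t)=\frac{1-\hat F_n(x-)}{1-F_n(x-)}.$$

These facts give (2.1).

Put $w_i=(1-S_{i-1})/(n-i+1)$, so that $s_i=\Lambda_iw_i$ for $i<n$. As in Efron (1967),

$$w_1=1/n,\qquad w_{i+1}/w_i=[(n-i+1)/(n-i)]^{1-\Lambda_i}.\tag{2.3}$$

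Divide $J$ into equal cells of length between $r_n$ and $2r_n$. By Chernoff's bound, with overwhelming probability each cell contains at least $c\log^2n$ uncensored observations and at most $C\log^2n$ observations in all.

Let $t<t'$. Every jump of $\hat F_n$ is at least $1/n$, so at most $n(t'-t)$ uncensored observations lie strictly between $\hat Q_n(t)$ and $\hat Q_n(t')$. The interval joining these points therefore meets at most $C(t'-t)/r_n+4$ cells. This bounds its length as required and shows that $\nu(t')-\nu(t)\le Cn(t'-t+r_n)$. Finally, (2.3) gives

$$1\le\frac{w(t')}{w(t)}\le\frac{n-\nu(t)+1}{n-\nu(t')+1},$$

and the last denominator is at least $cn$. This proves (2.2). ∎

The phase will be randomized by a short block of censoring indicators. Fix $u\in(F(x_1),F(x_2))$ and let

$$i_0=\lfloor un\rfloor,\qquad b=\lfloor n^{4/5}\rfloor,\qquad\mathcal B=\{i_0+1,\dots,i_0+b\}.$$

Let $\mathcal G_n$ be the $\sigma$-field generated by all the $Z_i$ and by the $\Lambda_i$ with $i\notin\mathcal B$. Given the $Z_i$, the $\Lambda_i$ are independent Bernoulli variables with means $\kappa(Z_i)$, where $\kappa(x)=P(\Delta_1=1\mid X_1=x)$ (Stute and Wang, 1993). By (F.2), $\kappa$ is bounded away from 0 and 1 on $[x_1,x_2]$. Define

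$$a(x)=\log\frac{n-x+1}{n-x},\qquad V=\sum_{i\in\mathcal B}[\Lambda_i-\kappa(Z_i)]\,a(i).$$

Since $a(i)\asymp1/n$ on $\mathcal B$, one always has $|V|\le Cn^{-1/5}$. By Hoeffding's inequality, $|V|\le n^{-3/5}\log n$ with overwhelming probability. This last requirement is now added to $E_n$.

**LEMMA 2.2.** *Let $\rho=n^{-A-1}$ with $A>0$, and let $\psi$ be the conditional density of $V+\rho N$ given $\mathcal G_n$. If $Z_i\in[x_1,x_2]$ for all $i\in\mathcal B$, then $\int|\psi'|\le Cn^{9/10}$.*

PROOF. Let $\chi(t)=E(e^{2\pi itV}\mid\mathcal G_n)$. Then

$$|\chi(t)|^2=\prod_{j\in\mathcal B}\big[1-4\kappa(Z_j)(1-\kappa(Z_j))\sin^2(\pi ta(j))\big]\le e^{-c\Sigma(t)},\qquad\Sigma(t)=\sum_{j\in\mathcal B}\langle ta(j)\rangle^2.$$

For $|t|\le c_1n$, with $c_1$ small, all $|t|a(j)\le1/2$. Hence $\Sigma(t)\ge ct^2n^{-6/5}$ in this range.

For $c_1n<|t|\le\rho^{-2}$, a differencing argument of the Weyl–van der Corput kind is used. Put $\tau=|t|/n$, and let $d$ be the least positive integer with $\tau\le n^{d-1/2}$. Then $d$ is bounded in terms of $A$. On $[i_0,i_0+b]$,

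$$a^{(d)}(x)=(d-1)!\,[(n-x)^{-d}-(n-x+1)^{-d}]$$

lies between $c_2n^{-d-1}$ and $C_2n^{-d-1}$. Choose the step

$$l=\big\lfloor\min\big(n(2C_2\tau)^{-1/d},\ b/(2d)\big)\big\rfloor.$$

Both entries of the minimum tend to infinity, uniformly in $t$. For integers $j$ with $i_0<j\le i_0+b/2$, the mean value theorem gives an $x\in[j,j+dl]$ for which

$$|t|\sum_{k=0}^d(-1)^{d-k}\binom dk a(j+kl)=|t|\,l^da^{(d)}(x).$$

By the choice of $l$, this number is at most $1/2$ and at least $c\min(1,\tau n^{-d/5})$. The lower bound is at least $cn^{-1/5}$, because $\tau>c_1$ when $d=1$, and $\tau>n^{d-3/2}\ge n^{d/5}$ when $d\ge2$. The coefficients in the sum are integers, so

$$\sum_{k=0}^d\langle ta(j+kl)\rangle^2\ge cn^{-2/5}.$$

Summing over $j$ counts each index of $\mathcal B$ at most $d+1$ times. Thus $\Sigma(t)\ge cn^{2/5}$.

By Plancherel's theorem,

$$\int(\psi')^2=4\pi^2\int t^2|\chi(t)|^2e^{-4\pi^2\rho^2t^2}dt\le Cn^{9/5}+C\rho^{-6}e^{-cn^{2/5}}+o(1).$$

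The last term comes from $|t|>\rho^{-2}$, where the Gaussian factor suffices. The Schwarz inequality now bounds $\int_{-1}^1|\psi'|$ by $Cn^{9/10}$. The rest of $\int|\psi'|$ tends to zero, since $|V|\le1/2$ and $\rho\to0$. ∎

The next lemma uses a classical principle: a density of small total variation gives a nearly uniform phase (see Engel, 1992).

**LEMMA 2.3.** *There are events $E_n'\in\mathcal G_n$ containing $E_n$ with the following property. For each $A>0$, on $E_n'$, all Lipschitz functions $v$ of period one simultaneously satisfy*

$$\Big|E[v(\theta_n)\mid\mathcal G_n]-\int_0^1v\Big|\le Cn^{-1/10}\|v\|_1+Cn^{-A}(\sup|v|+\operatorname{Lip}v).\tag{2.4}$$

*Moreover, with $\hat g=1/(nw(p))$, there are $\mathcal G_n$-measurable $\tilde\xi\in J$ and $\tilde g\in[g/2,2g]$ such that*

$$|\hat Q_n(p)-\tilde\xi|+|\hat g-\tilde g|\le Cn^{-3/5}\log n\quad\text{on }E_n,\tag{2.5}$$

$$E|\tilde\xi-\xi|^q+E|\tilde g-g|^q=O(n^{-q/2})\quad\text{for every }q\ge1.\tag{2.6}$$

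PROOF. For $i_0+b\le i<n$, the variables

$$L_i=-\log(1-S_i)-V=\sum_{j\le i}\Lambda_ja(j)-V$$

are $\mathcal G_n$-measurable. Let $\ell=-\log(1-p)$ and $i^*=nF_n(\xi+\eta)$. Let $E_n'$ be the event that $Z_i\in[x_1,x_2]$ for all $i\in\mathcal B$ and that

$$i_0+b<i^*\le(1-\varepsilon)n,\qquad L_{i_0+b}\le\ell-\varepsilon,\qquad L_{i^*}\ge\ell+\varepsilon.$$

Since $F_0(x_2)<p<F_0(\xi+\eta)$, the bounds on $M_n$ and $V$ show that $E_n\subset E_n'$ for a small fixed $\varepsilon$.

On $E_n'$, consider the nonempty cells $(L_{i-1},L_i]$ with $i_0+b<i\le i^*$. They have lengths $a(i)\le C/n$ and cover $(\ell-\varepsilon,\ell+\varepsilon]$. The index $\nu(p)$ is that of the cell containing $\ell-V$. For these cells $s_i=(1-S_i)/(n-i)$, so $\theta_n=\Theta(\ell-V)$, where

$$\Theta(y)=(n-i)(e^{L_i-y}-1)\qquad\text{for }y\in(L_{i-1},L_i].$$

Set $\Theta=0$ outside the cells. Across each cell $\Theta$ decreases from 1 to 0, with $n-i\le|\Theta'|\le n-i+1$. By periodicity, $v\circ\Theta$ is Lipschitz on the whole line, with constant at most $n\operatorname{Lip}v$. Replacing $V$ by $V+\rho N$ therefore gives

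$$E[v(\theta_n)\mid\mathcal G_n]=\int v(\Theta(y))\psi(\ell-y)\,dy+O(n^{-A}\operatorname{Lip}v).$$

The mass of $\psi(\ell-\cdot)$ outside the cells is at most $P(\rho|N|\ge\varepsilon/2)=O(n^{-A})$.

It is enough to treat $v\ge0$. By the mean value theorem and a change of variable, cell $i$ contributes

$$[1+O(1/n)]\,a(i)\,\psi(\ell-y_i)\int_0^1v$$

for some $y_i$ in its closure. The sum $\sum a(i)\psi(\ell-y_i)$ differs from the integral of $\psi(\ell-\cdot)$ over the cells by at most $(C/n)\int|\psi'|\le Cn^{-1/10}$. This proves (2.4).

Next, let $k$ be the index of the cell containing $\ell$, and put $\tilde\xi=Z_k$ and $\tilde g=(1-k/n)e^{L_k}$. Off $E_n'$, or if this pair falls outside $J\times[g/2,2g]$, use $(\xi,g)$ instead. Define $p'$ by $1-p'=(1-p)e^{-V}$. On $E_n$ one has $k=\nu(p')$, so

$$\tilde\xi=\hat Q_n(p'),\qquad\tilde g=e^{-V}/(nw(p')).$$

Thus (2.5) follows from (2.2) and the bound on $V$. Then (2.6) follows from (2.5), (2.1), and (1.2). ∎

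PROOF OF THEOREM 2.1. Enclose the indicator of $I_n+\mathbb Z$ between two periodic functions with values in $[0,1]$, Lipschitz constants at most $n^{A+1}$, and integrals $|I_n|(1+O(1/n))$. Using (2.4) with exponent $2A+2$ gives

$$P(\theta_n\in I_n\mid\mathcal G_n)=|I_n|[1+O(n^{-1/10})]\quad\text{on }E_n'.$$

By (2.5), the $\mathcal G_n$-measurable variable $\tilde Y_n=\sqrt n(\tilde\xi-\xi)$ differs from $\sqrt n[\hat Q_n(p)-\xi]$ by $o(1)$ on $E_n$. It therefore converges in law to $\sigma N$. Integrate the last display over the events $\{\tilde Y_n\le x\pm\varepsilon\}$, use $P(E_n^c)=o(|I_n|)$, and let $\varepsilon\to0$. ∎

## 3. ASYMPTOTIC NORMALITY

Write $Y_n^*=\sqrt n[Q_n^*(p)-Q^0(p,h_n)]$. This is the centering used by Lio and Padgett (1985). By (K.2) and (F.1), $Q^0(p,h_n)-\xi=o(h_n)$, so $\xi$ may be used instead when $nh_n^2$ is bounded.

**THEOREM 3.1.** *The representation (1.1) holds, and the bounded Lipschitz distance between the laws of*

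$$Y_n^*\qquad\text{and}\qquad\sigma N+\xi\sqrt n\,R(m_n,W)$$

*tends to zero. Consequently,*

$$Y_n^*\to\sigma N\ \text{ in distribution}\tag{3.1}$$

*if and only if $\sqrt nR(m_n,\cdot)\to0$ in Lebesgue measure on $[0,1]$.*

Two elementary facts are used in the lemmas for this theorem. The first is

$$(y'-y)K(y')-\int_y^{y'}K=\int_y^{y'}(x-y)K'(x)\,dx.\tag{3.2}$$

For the second, suppose $|\beta|\le1$ and $|\int_I\beta|\le\varepsilon$ for every interval $I\subset[-1,1]$. Approximating $K'$ in $L^1$ by step functions shows that

$$\Big|\int\beta K'\Big|\le\omega(\varepsilon),\tag{3.3}$$

where $\omega$ depends only on $K$ and $\omega(0+)=0$.

**LEMMA 3.1.** *For $m\ge1$, the function $R(m,\cdot)$ is even and periodic, with mean zero and Lipschitz constant at most $C/m$. As $m\to\infty$, $\sup_\theta|R(m,\theta)|=o(1/m)$. For $m'\ge m\ge1$ and $1\le q<\infty$,*

$$\sup_\theta|R(m',\theta)-R(m,\theta)|\le C\log\frac{m'}m,\qquad\|R(m',\cdot)-R(m,\cdot)\|_q\le\varepsilon_q(m)\log\frac{m'}m,$$

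*where $\varepsilon_q(m)\downarrow0$ as $m\to\infty$.*

PROOF. The first assertions follow from the definition. Summing (3.2) over the grid gives

$$R(m,\theta)=m^{-1}\int\{mx-\theta\}K'(x)\,dx.\tag{3.4}$$

Since $\int K'=0$, one may subtract $1/2$ from the fractional part. Then (3.3) gives the bound $o(1/m)$.

For bounded $\lambda$ supported in $[-1,1]$, let $T_m\lambda(\theta)=m^{-1}\sum_j\lambda((j+\theta)/m)$. Then $|T_m\lambda|\le3\sup|\lambda|$ and $\|T_m\lambda\|_1\le\int|\lambda|$. For continuous $\lambda$, $T_m\lambda\to\int\lambda$ uniformly. By approximation, the same convergence holds in $L^1$, and hence in $L^q$, for every bounded $\lambda$.

Now take $\lambda=K+xK'$, which has integral zero. Then $\partial R/\partial m=-m^{-1}T_m\lambda$ for almost every $m$, and integration in $m$ proves both inequalities. ∎

**LEMMA 3.2.** *Let $\hat m=h/w(p)=n\hat gh$. Uniformly on $E_n$,*

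$$D_n=\hat Q_n(p)R(\hat m,\theta_n)+o(n^{-1/2}).$$

PROOF. Define

$$\phi(x)=-\theta_n+\int_p^{p+hx}\frac{dt}{w(t)}.$$

This function takes consecutive integer values at the distinct points $(S_i-p)/h$ and is linear between them. Applying (3.2) between these points gives the exact formula

$$D_n=h^{-1}\int_{-1}^1\hat Q_n(p+hx)\,w(p+hx)\,\{\phi(x)\}K'(x)\,dx.\tag{3.5}$$

Put $\bar h=h+r_n$. On $E_n$, $\hat m\asymp m_n$. By (2.2) and (3.4),

$$D_n=\hat Q_n(p)[R(\hat m,\theta_n)+e_n]+O(\bar h/m_n),$$

where

$$e_n=\hat m^{-1}\int\big(\{\phi(x)\}-\{\hat mx-\theta_n\}\big)K'(x)\,dx.$$

Here $\bar h/m_n=O(r_n)$. The term $e_n$ is bounded in two ways.

First, each fractional part, less $1/2$, integrates to zero between its successive discontinuities, which are $O(1/m_n)$ apart. By (3.3), $|e_n|\le\varepsilon_n/(nh)$ for some nonrandom $\varepsilon_n\to0$.

Second, (2.2) gives $|\phi(x)-(\hat mx-\theta_n)|\le\zeta$ on $[-1,1]$, with $\zeta=C\hat m\bar h$. The two fractional parts then differ by at most $\zeta$, except where $\langle\hat mx-\theta_n\rangle\le\zeta$. That subset of $[-1,1]$ has measure at most $C\zeta$. Hence $|e_n|\le C\bar h$.

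Combining the two bounds,

$$|e_n|\le Cr_n+C\min\Big(h,\frac{\varepsilon_n}{nh}\Big)\le Cr_n+C\sqrt{\varepsilon_n/n}=o(n^{-1/2}).\qquad∎$$

**LEMMA 3.3.** *For every $q\ge1$, $E\big[|D_n-\xi R(m_n,\theta_n)|^q1_{E_n}\big]=o(n^{-q/2})$.*

PROOF. Three replacements are made in Lemma 3.2. Replacing $\hat Q_n(p)$ by $\xi$ costs at most $CM_n/m_n$, which is negligible by (1.2). Replacing $\hat m$ by $\tilde m=n\tilde gh$ costs at most $Cn^{-3/5}\log n$, by (2.5) and Lemma 3.1.

Since $\tilde m$ is $\mathcal G_n$-measurable, (2.4) applies to $v=|R(\tilde m,\cdot)-R(m_n,\cdot)|^q$. Its supremum and Lipschitz constant are bounded. Lemma 3.1 and (2.6) then give

$$E[v(\theta_n)1_{E_n'}]\le C\varepsilon_q(m_n/2)^q\,E|\tilde g-g|^q+O(n^{-q})=o(n^{-q/2}).\qquad∎$$

PROOF OF THEOREM 3.1. Lemma 3.3 gives (1.1). The weak convergence quoted in Section 1, together with (2.5), gives

$$\sqrt n[Q_n(p)-Q^0(p,h)]=\tilde Y_n+o_P(1).\tag{3.6}$$

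Hence $Y_n^*=\tilde Y_n+\xi\sqrt nR(m_n,\theta_n)+o_P(1)$.

Let $\varphi$ be bounded by one with Lipschitz constant one, and apply (2.4) to

$$v(\theta)=\varphi\big(\tilde Y_n+\xi\sqrt nR(m_n,\theta)\big).$$

Since $\operatorname{Lip}v=O(\sqrt n)$, this shows that $Ev(\theta_n)-Ev(W)\to0$ uniformly in $\varphi$. As $W$ is independent of $\tilde Y_n$, the latter may now be replaced by its limit $\sigma N$.

Finally, the characteristic function of $\sigma N$ has no zeros. Thus (3.1) holds exactly when the characteristic function of $\xi\sqrt nR(m_n,W)$ tends to one. Since $\xi>0$, this is the stated condition. ∎

The next theorem gives the exact bandwidth condition for the whole class of kernels. Below it, the added noise can have any distribution.

**THEOREM 3.2.** *If $\liminf nh_n^2>0$, then (3.1) holds for every kernel satisfying (K.1)–(K.3).*

*If $\liminf nh_n^2=0$, there is a continuously differentiable kernel satisfying (K.1)–(K.3), depending on $\{h_n\}$, $\xi$, and $g$, with the following property. For every probability law $\mu$ on the line, some subsequence of $Y_n^*$ converges in distribution to the convolution of $\mu$ with the law of $\sigma N$.*

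PROOF. The first part follows from Theorem 3.1, because $\sqrt n\sup|R(m_n,\cdot)|=o((nh_n^2)^{-1/2})$.

For the second part, note that every law is that of a measurable function of $\langle W\rangle$. Such a function can be approximated in measure by smooth even periodic functions of mean zero, the mean being corrected on a set of small measure. Hence there is a sequence $v_1,v_2,\dots$ of these smooth functions such that every law is a weak limit point of the laws of $\xi v_l(W)$.

Given a continuously differentiable kernel $K$, with error function $R_K$, and one such function $v$, put

$$K^\sharp(x)=K(x)\,\frac{1+n^{-1/2}v(m_nx)}{1+R_K(m_n,m_nx)}.$$

Let $n\to\infty$ along a subsequence on which $m_n/\sqrt n\to0$. The derivative of the denominator is $(T_{m_n}K')(m_nx)$, which tends uniformly to zero. So the fraction tends to one, and its derivative to zero, uniformly. Thus $K^\sharp\to K$ in the $C^1$ norm.

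By periodicity, $T_{m_n}K^\sharp=1+n^{-1/2}v$ exactly, and integration over a period gives $\int K^\sharp=1$. For large $n$ in the subsequence, $K^\sharp$ therefore satisfies (K.1)–(K.3) and $\sqrt nR_{K^\sharp}(m_n,\cdot)=v$.

Starting from any smooth kernel $K_0$ and $n_0=1$, choose inductively $n_l>n_{l-1}$ and kernels $K_l$ with

$$\sqrt{n_l}\,R_{K_l}(m_{n_l},\cdot)=v_l,\qquad\|K_l-K_{l-1}\|_{C^1}\le2^{-l}/n_{l-1}.$$

The limit $K$ is a continuously differentiable kernel satisfying (K.1)–(K.3), and $\sup|K-K_l|\le1/n_l$. Hence

$$\sup\big|\sqrt{n_l}\,R_K(m_{n_l},\cdot)-v_l\big|\le3/\sqrt{n_l},$$

and Theorem 3.1 completes the proof. ∎

For particular kernels the criterion is explicit. Let $B_2(x)=\{x\}^2-\{x\}+1/6$.

**COROLLARY 3.1.** (i) *For $K(x)=\frac34(1-x^2)_+$, (3.1) holds if and only if $n^{3/4}h_n\to\infty$. Along any subsequence on which $n^{3/4}h_n\to\lambda\in(0,\infty)$ and $m_n\to\alpha$ modulo one, $Y_n^*$ has the non-normal limit*

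$$\sigma N-\frac{3\xi}{4g^2\lambda^2}\,[B_2(W+\alpha)+B_2(W-\alpha)].$$

(ii) *For $K(x)=(1-|x|)_+$, (3.1) holds if and only if $\langle ngh_n\rangle=o(n^{3/4}h_n)$.*

PROOF. Let $\hat K(y)=\int K(x)\cos(2\pi xy)\,dx$. Computing Fourier coefficients gives Poisson's formula

$$R(m,\theta)=\sum_{k\ne0}\hat K(km)e^{2\pi ik\theta}\quad\text{in }L^2[0,1].\tag{3.7}$$

Also, $B_2(\theta)=\sum_{k\ne0}e^{2\pi ik\theta}/(2\pi^2k^2)$.

In case (i), $\hat K(y)=-3\cos(2\pi y)/(2\pi y)^2+O(|y|^{-3})$. Hence, uniformly in $\theta$,

$$m^2R(m,\theta)=-\tfrac34[B_2(\theta+m)+B_2(\theta-m)]+O(1/m).$$

This gives sufficiency and the limit law. The function $B_2(\theta+\alpha)+B_2(\theta-\alpha)$ is piecewise quadratic with leading coefficient 2, so it is nonzero almost everywhere. Necessity follows by passing to a subsequence on which $n^{3/4}h_n$ is bounded and $m_n$ converges modulo one. The limit is non-normal by Cramér's decomposition theorem, since its second summand is bounded and nondegenerate.

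In case (ii), $\hat K(y)=(1-\cos2\pi y)/(2\pi^2y^2)$, so

$$m^2R(m,\theta)=B_2(\theta)-\tfrac12B_2(\theta+m)-\tfrac12B_2(\theta-m)=(\langle m\rangle-\langle\theta\rangle)_+-\langle m\rangle^2.\tag{3.8}$$

This function has $L^1$ norm at most $2\langle m\rangle^2$. It is at most $-\langle m\rangle^2/2$ on a set of measure $(1-\langle m\rangle)^2\ge1/4$. Thus (3.1) is equivalent to $\sqrt n\langle m_n\rangle^2/m_n^2\to0$. ∎

The added noise can be removed by normalizing the weights. The proof of Lemma 3.2, with each $Z_i$ replaced by one, shows that on $E_n$ the weights in $Q_n^*(p)$ sum to $1+R(\hat m,\theta_n)+o(n^{-1/2})$. Also, $|\hat Q_n(p)-Q_n(p)|\le C\bar h$ there. Dividing $Q_n^*(p)$ by the sum of its weights therefore gives $Q_n(p)+o_P(n^{-1/2})$ for all bandwidths satisfying (h.1).

## 4. ASYMPTOTIC MEAN EQUIVALENCE OF $Q_n$ AND $Q_n^*$

Among bandwidths of order $n^{-\beta}$, the bounds of Lio and Padgett (1985) give mean equivalence at best for $\beta<1/4$. The next theorem gives it for all $0<\beta<1$, and identifies the size of the difference.

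**THEOREM 4.1.** *If $q\ge1$ and $EX_1^q<\infty$, then*

$$\big(E|Q_n^*(p)-Q_n(p)|^q\big)^{1/q}=[1+o(1)]\,\xi\,\|R(m_n,\cdot)\|_q+o(n^{-1/2}).$$

*In particular, the left side tends to zero. It is $o(n^{-1/2})$ if and only if $\sqrt n\|R(m_n,\cdot)\|_q\to0$.*

Only the contribution of $E_n^c$ remains to be controlled.

**LEMMA 4.1.** *If $q\ge1$ and $EX_1^q<\infty$, then $E[(Q_n(p)^q+Q_n^*(p)^q)1_{E_n^c}]=O(n^{-A})$ for every $A$.*

PROOF. Both estimators give weight only to observations not exceeding $\hat Q_n(p+\delta)$. Their total weights are at most $\sup K/h\le Cn$. It therefore suffices to prove the assertion for $\hat Q_n(p+\delta)$.

Let $\Omega_n=\{\hat F_n(\xi+\eta)<p+\delta\}$, a subset of $E_n^c$. Off $\Omega_n$, $\hat Q_n(p+\delta)\le\xi+\eta$. On $\Omega_n$, it is one of the observations exceeding $\xi+\eta$. Given $X_1>\xi+\eta$, the event $\Omega_n$ is independent of the value of $X_1$. Hence

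$$E[\hat Q_n(p+\delta)^q1_{E_n^c}]\le\big[(\xi+\eta)^q+nE(X_1^q\mid X_1>\xi+\eta)\big]P(E_n^c).\qquad∎$$

PROOF OF THEOREM 4.1. Lemmas 3.3 and 4.1 give

$$E|D_n-\xi R(m_n,\theta_n)|^q=o(n^{-q/2}).\tag{4.1}$$

By (2.4), $E|R(m_n,\theta_n)|^q=[1+o(1)]\|R(m_n,\cdot)\|_q^q+O(n^{-q})$. Minkowski's inequality completes the proof. ∎

For larger bandwidths and the usual kernels, the difference has exact order $1/n$. Its leading term depends on neither the kernel nor the bandwidth.

**THEOREM 4.2.** *If $K'$ has a version of bounded variation and $nh_n^2\to\infty$, then*

$$n[Q_n^*(p)-Q_n(p)]\to-\frac{g+\xi H'(\xi)}{2g^2f_0(\xi)}$$

*in probability. The convergence also holds in $q$th mean if $q\ge1$ and $EX_1^q<\infty$.*

PROOF. Let $\Gamma(x)=n\hat Q_n(p+hx)w(p+hx)$. On $E_n$ this function is bounded on $[-1,1]$, and it is nondecreasing by (2.3). So $\Gamma K'$ has supremum and total variation at most $C$. The primitive of $\{\phi\}-1/2$ is $O(1/m_n)$. Integration by parts in (3.5) therefore gives

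$$nD_n=\frac1{2h}\int\Gamma K'+O\Big(\frac1{nh^2}\Big).$$

Put $\gamma(t)=Q^0(t)/G(Q^0(t))$. By (2.1), $\Gamma(x)=\gamma(p+hx)+O(M_n)$. Hence, on $E_n$,

$$nD_n=-\tfrac12\int\gamma'(p+hx)K(x)\,dx+O(M_n/h)+o(1).$$

By (1.2), all moments of $M_n/h$ tend to zero. The integral tends to $\gamma'(p)=[g+\xi H'(\xi)]/[g^2f_0(\xi)]$. For convergence in mean, Lemma 4.1 handles $E_n^c$. ∎

## 5. MEAN SQUARE CONVERGENCE

Besides the usual variance and squared bias, the mean square error of $Q_n^*$ contains a third term. It is $\xi^2$ times the classical variance of numerical integration on a randomly shifted grid (Moran, 1950). Here the random shift is supplied by the censoring.

**THEOREM 5.1.** *If $EX_1^2<\infty$, then*

$$E[Q_n^*(p)-\xi]^2=[1+o(1)]\Big(\frac{\sigma^2}n+[Q^0(p,h_n)-\xi]^2+2\xi^2\sum_{k\ge1}\hat K(kngh_n)^2\Big).$$

*In particular, $Q_n^*(p)\to\xi$ in mean square for every bandwidth sequence satisfying (h.1).*

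PROOF. On $E_n$, the remainder in (3.6) is at most $C\sqrt nM_n+|\tilde Y_n|$, which has bounded fourth moments. With Lemma 4.1, this shows that the remainder tends to zero in mean square. Write $\beta_n=Q^0(p,h_n)-\xi$. By (4.1),

$$Q_n^*(p)-\xi=n^{-1/2}\tilde Y_n+\beta_n+\xi R(m_n,\theta_n)+e_n',\qquad E(e_n')^2=o(1/n).$$

By (2.6) and uniform integrability, $E\tilde Y_n\to0$ and $E\tilde Y_n^2\to\sigma^2$. Put $\varrho_n=\|R(m_n,\cdot)\|_2$. Since $R(m_n,\cdot)$ has mean zero, (2.4) gives, uniformly on $E_n'$,

$$E[R(m_n,\theta_n)\mid\mathcal G_n]=O(n^{-1/10}\varrho_n+n^{-2}),$$

$$E[R(m_n,\theta_n)^2\mid\mathcal G_n]=[1+o(1)]\varrho_n^2+O(n^{-2}).$$

The complement of $E_n'$ contributes negligibly, because $\tilde\xi$ and $R$ are bounded. As $\tilde Y_n$ is $\mathcal G_n$-measurable, every cross product has expectation $o(n^{-1}+\beta_n^2+\varrho_n^2)$. Finally, (3.7) and Parseval's identity give $\varrho_n^2=2\sum_{k\ge1}\hat K(km_n)^2$, and $\varrho_n\to0$ by Lemma 3.1. ∎

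For example, if $\hat K(y)=O(|y|^{-r})$ with $r\ge1$, then the third term is $o(1/n)$, and (3.1) holds, as soon as $n^{1-1/(2r)}h_n\to\infty$.

The conditions for normality and for a mean square error of order $1/n$ are different. For the triangular kernel, (3.8) gives

$$\varrho_n^2=m_n^{-4}\big(\tfrac23\langle m_n\rangle^3-\langle m_n\rangle^4\big).$$

If $ngh_n=\lfloor n^{1/8}\rfloor+n^{-1/7}$, then $\sqrt n[Q_n^*(p)-\xi]$ converges in distribution to $\sigma N$ by Corollary 3.1. Nevertheless, when $EX_1^2<\infty$, its second moment grows like $n^{1/14}$.
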